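\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tK}{\widetilde K}
\newcommand{\tV}{\widetilde V}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Oversampled weighted approximate Fekete points]{Oversampled weighted approximate Fekete points: degree-independent conditioning for doubling and Gaussian densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo, Narayan, Yan and Zhou select least-squares nodes by greedily maximizing a Christoffel-weighted determinant. They proved that if a square system with condition number one exists, and the iteration starts at one of its nodes, then some branch of the iteration finds it. We remove the existence hypothesis and the restrictions on the start and the branch, at the price of an arbitrarily small proportion of extra points and a constant factor in the condition number. The iteration is run on a slightly enriched space and continued past the square stage. Fix the dimension and $\eta>0$, and let $N$ be the dimension of a total degree space. For any doubling density on a convex body, every initial segment of $M\ge(1+\eta)N$ points of the resulting sequence has condition number bounded independently of the degree and of $M$. The same holds for the Gaussian density when the least-squares weights are taken from the enriched space. For arbitrary densities with finite moments and arbitrary polynomial spaces containing the constants, we obtain a bound linear in $N$.
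\end{abstract}

\maketitle

\section{Introduction}

A standard way to emulate an expensive model $f(y)$, whose input $y\in\Gamma\subset\R^d$ has probability density $\rho$, is to fit a polynomial from an $N$-dimensional space to $M$ evaluations of $f$ by weighted least squares. One wants $M$ close to $N$, a well-conditioned linear system, and nodes that are easy to compute.

Guo, Narayan, Yan and Zhou \cite{GNYZ} proposed Christoffel-weighted approximate Fekete points (CFP) for this purpose. The rows of the Vandermonde-like matrix are normalized, and each new node maximizes the volume spanned by the chosen rows. Their main theorem \cite[Theorem 3.1]{GNYZ} states that a square system of this kind has determinant of modulus one exactly when it has condition number one. It also states that, if such a system exists and contains the starting point, one branch of the greedy iteration recovers it. For $d=1$ they verify these hypotheses. In several variables the hypotheses fail in basic cases. For the uniform density on a cube of dimension $d\ge3$ and large total degree, no such system exists \cite{Huang}, and the theorem gives no information.

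We prove conditioning bounds that need no existence hypothesis. As in \cite[Section 4]{GNYZ}, the nodes are selected using an enriched space, of dimension $D\ge N$. Our change to the iteration is that we do not stop after $D$ steps: we go on maximizing the volume for at least $\varepsilon D$ more. The following results hold for \emph{every} starting point and \emph{every} branch, even if each maximization is accurate only up to a constant factor.
\begin{itemize}
\item For a doubling density on a convex body and total degree spaces, the condition number is bounded independently of the degree as soon as $M\ge(1+\eta)N$ (Theorem \ref{thm:main} and Corollary \ref{cor:td}). This is our main result. It covers Legendre, Chebyshev and Jacobi expansions on the cube, and the uniform density on any convex body.
\item In that setting the same nodes and weights discretize all $L^r$ norms, $1\le r\le\infty$. They can be selected from $O(N)$ candidates in $O(N^3)$ operations (Section \ref{sec:alg}).
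\item For the Gaussian density on $\R^d$ the condition number is again bounded, provided the least-squares weights come from the enriched space (Theorem \ref{thm:gauss}). This proviso cannot be dropped.
\item For any density with finite moments and any polynomial space containing the constants, $(1+\varepsilon)N$ steps without enrichment give condition number $O(N)$, with a constant independent of $d$ (Theorem \ref{thm:general}).
\end{itemize}
The degree-independent constants depend on $d$, and our bounds grow exponentially in $1/\varepsilon$. We do not prove a uniform bound for hyperbolic crosses, nor for the iteration stopped at exactly $D$ points.

Section \ref{sec:form} fixes notation, Section \ref{sec:results} states the results, and Section \ref{sec:alg} discusses the computation. The main proofs are in the appendices.

\subsection{Historical discussion}

Independent sampling from the Christoffel density gives bounded condition numbers with $M\sim N\log N$ points \cite{CM}. The barrier method of Batson, Spielman and Srivastava needs only $(1+\eta)N$ points, with weights produced by the algorithm \cite{BSS}; see \cite{BSU,CDKU} for refinements. With the Christoffel weights prescribed, $O(N)$ points suffice by the solution of the Kadison--Singer problem \cite{MSS}, for which polynomial-time algorithms are now known \cite{EJ}. These results apply to general spaces and have dimension-free constants, which we do not improve. They use different selection rules and say nothing about the points chosen by determinant maximization.

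For \emph{exact} Fekete points, Marzo and Ortega-Cerd\`a \cite{MO} showed that a small increase of the degree gives Marcinkiewicz--Zygmund inequalities on the sphere. Their proof multiplies the Lagrange formula by a peaked polynomial, and it relies on the Lagrange functions being bounded by one. No comparable bound is known for the greedy points of \cite{SV}. These have the correct limiting distribution \cite{BCLSV}, but the general bounds for pivoted QR are exponential in $N$, and pivoted QR can behave badly even on matrices with orthonormal columns \cite{CLHD}. We know of no earlier degree-independent bound for greedy determinant maximization with $O(N)$ points in several variables that is free of an existence hypothesis.

We borrow the peaked multiplier from \cite{MO}. The new step is to show that $\varepsilon D$ extra greedy choices supply a substitute for the bound on the Lagrange functions. The rule for those extra choices is the classical one from $D$-optimal design \cite{Wynn}. It also appears in the rectangular maximum volume method \cite{MiO}, and the determinants it produces are analyzed in \cite{MSTX}. The geometric facts that we need about convex bodies are due to Dai and Prymak \cite{DP}.

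\section{Problem formulation}\label{sec:form}

\subsection{Notation}

Throughout, $\rho$ is a probability density on $\Gamma\subset\R^d$ with finite moments of all orders. We use the same letter for the measure. We write $\|\cdot\|_r$ for the norm of $L^r(\rho)$ and $\|\cdot\|_\infty$ for the supremum over $\Gamma$. The polynomials of total degree at most $n$ form the space $\Pi_n$.

Let $P\subset\tP$ be spaces of polynomials containing the constants, of dimensions $N\le D$. Choose an orthonormal basis $\psi_1,\dots,\psi_D$ of $\tP$ whose first $N$ elements span $P$, and put
\[
K=\sum_{i=1}^N\psi_i^2,\qquad \tK=\sum_{i=1}^D\psi_i^2,\qquad Q=K^{-1/2}P,\qquad \tQ=\tK^{-1/2}\tP .
\]
Recall that $K(y)=\max\{p(y)^2: p\in P,\ \|p\|_2=1\}$, and likewise for $\tK$.

\subsection{Discrete least-squares problems}

Let $A_M=(y_1,\dots,y_M)$ be a list of points of $\Gamma$. Repetitions are allowed, and nodes are counted with multiplicity. Minimizing $\sum_j (f(y_j)-p(y_j))^2/K(y_j)$ over $p\in P$ is a least-squares problem with matrix
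\[
V(A_M,Q)=\Big(\psi_i(y_j)\big/\sqrt{K(y_j)}\Big)_{j\le M,\ i\le N}.
\]
The $M\times D$ matrix $V(A_M,\tQ)$ is defined in the same way. Its first $N$ columns form the matrix $\tV(A_M)$, which corresponds to fitting from $P$ with the weights $1/\tK(y_j)$. The condition number $\kappa$ is the ratio of the largest to the smallest singular value.

\section{An oversampled greedy strategy}\label{sec:results}

\subsection{Weighted greedy designs beyond the square case}

The rows of $V(A_k,\tQ)$ are values of the unit vector $z=\tK^{-1/2}(\psi_1,\dots,\psi_D)^T$. Write $z_j=z(y_j)$ and $G_k=\sum_{j\le k}z_jz_j^T$, and define
\[
g_k(y)=\begin{cases}
\operatorname{dist}\big(z(y),\operatorname{span}\{z_1,\dots,z_k\}\big)^2, & 0\le k<D,\\[2pt]
z(y)^TG_k^{-1}z(y), & k\ge D.
\end{cases}
\]
The volume of a matrix is the product of its singular values. Appending the node $y$ multiplies the squared volume of $V(A_k,\tQ)$ by $g_k(y)$ when $k<D$, and by $1+g_k(y)$ when $k\ge D$.

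\begin{definition}
Let $0<\gamma\le1$. A sequence $y_1,y_2,\dots$ in $\Gamma$ is \emph{$\gamma$-greedy for $\tQ$} if
\[
g_k(y_{k+1})\ge\gamma\sup_{y\in\Gamma}g_k(y)\qquad\text{for all }k\ge0.
\]
\end{definition}

Since $g_0\equiv1$, the first point is arbitrary. We show in Appendix \ref{app:general} that $G_D$ is automatically invertible. For $\gamma=1$ the first $D$ steps are exactly the CFP iteration. Allowing $\gamma<1$ accommodates finite candidate sets and suprema that are not attained. For $0<\varepsilon\le1$ we put
\[
T=T(\varepsilon,\gamma)=\frac2\gamma\Big(\frac{3e}{\gamma}\Big)^{1/\varepsilon}.
\]

\begin{theorem}\label{thm:general}
Let $\rho$ and $\tP$ be as in Section \ref{sec:form}. Every $\gamma$-greedy sequence for $\tQ$ has the following properties.
\begin{enumerate}
\item[(i)] If $M\ge D$, then $\det G_M\ge(\gamma M/(eD))^D$. No choice of $M$ points has $\det G_M>(M/D)^D$.
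\item[(ii)] If $0<\varepsilon\le1$ and $M\ge(1+\varepsilon)D$, then
\begin{equation}\label{eq:lev}
\|f\|_\infty^2\le T\,\frac DM\sum_{j=1}^Mf(y_j)^2\qquad\text{for all }f\in\tQ,
\end{equation}
and $\kappa(V(A_M,\tQ))\le D\sqrt T$.
\item[(iii)] For each $k\ge1$ there is $f_k\in\tQ$ with
\[
f_k(y_k)=1,\qquad \|f_k\|_\infty^2\le\frac1\gamma,\qquad \sum_{j<k}f_k(y_j)^2\le\frac{k}{\gamma D}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

Property (ii) prevents holes in the design, and property (iii) prevents clusters. They will control the smallest and the largest singular value, respectively.

\subsection{Bounded domains}

Let $\Gamma$ be a convex body. By John's theorem we may assume, after an affine change of variables, that
\begin{equation}\label{eq:john}
\{|y|\le1\}\subset\Gamma\subset\{|y|\le d\}.
\end{equation}
Following \cite{DP}, we use the Dubiner-type metric
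\[
\delta(x,y)=\max_{|\xi|=1}\Big|\sqrt{x\cdot\xi-a_\xi}-\sqrt{y\cdot\xi-a_\xi}\Big|,\qquad a_\xi=\min_{w\in\Gamma}w\cdot\xi,
\]
and its balls $B(x,h)=\{y\in\Gamma:\delta(x,y)\le h\}$. The density $\rho$ is \emph{doubling with constant $L$} if $\rho(B(x,2h))\le L\rho(B(x,h))$ for all $x\in\Gamma$ and $h>0$.

The uniform density on any convex body is doubling with $L=4^d$ \cite[Theorem 2.3]{DP}. On $[-1,1]^d$ we have $x\cdot\xi-a_\xi=\sum_i|\xi_i|(1\pm x_i)$. The Euclidean triangle inequality and the choice of coordinate directions then show that $\delta(x,y)$ is comparable to $\max_i|\arccos x_i-\arccos y_i|$. Hence every product of Jacobi densities is doubling.

\begin{theorem}\label{thm:main}
Let $\rho$ be doubling with constant $L$ on a convex body satisfying \eqref{eq:john}. Suppose that, for some integers $a,m\ge1$,
\begin{equation}\label{eq:enrich}
\Pi_m\subset P,\qquad P\cdot\Pi_m\subset\tP\subset\Pi_{am}.
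\end{equation}
There is $C=C(d,L,a,\gamma)$ such that, for every $\gamma$-greedy sequence for $\tQ$, every $0<\varepsilon\le1$ and every $M\ge(1+\varepsilon)D$,
\[
\kappa\big(V(A_M,Q)\big)\le C^2\,T(\varepsilon,\gamma).
\]
More generally, for all $p\in P$ and $1\le r\le\infty$,
\begin{equation}\label{eq:MZ}
\frac1{CT}\|p\|_r\le\bigg(\frac DM\sum_{j=1}^M\frac{|p(y_j)|^r}{K(y_j)}\bigg)^{1/r}\le C\|p\|_r ,
\end{equation}
where the middle term is $\max_j|p(y_j)|$ if $r=\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Besides total degree spaces, condition \eqref{eq:enrich} admits tensor product spaces and the index sets $\{\alpha:\sum_i\alpha_i^\beta\le n^\beta\}$ for fixed $\beta>0$. In each case one takes $m$ proportional to $n$, so that $a$ does not depend on $n$.

\subsection{Unbounded domains}

\begin{theorem}\label{thm:gauss}
Let $\rho(y)=\pi^{-d/2}e^{-|y|^2}$ on $\Gamma=\R^d$. Let $P=\Pi_n$ and $\tP=\Pi_{n+4m}$, where $m\ge1$ and $n+4m\le am$, and let $0<\varepsilon\le1$. For every $\gamma$-greedy sequence for $\tQ$ and every $M\ge(1+\varepsilon)D$,
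\[
\kappa\big(\tV(A_M)\big)\le C(d,a,\varepsilon,\gamma).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

The nodes range over all of $\R^d$, with no truncation. The statement is false with $V(A_M,Q)$ in place of $\tV(A_M)$; see Remark \ref{rem:weights}.

\subsection{The number of samples}

\begin{corollary}\label{cor:td}
Fix $0<\eta\le1$. For $n\ge1$ let $P=\Pi_n$, $m=\lfloor\eta n/(32d)\rfloor$ and $\tP=\Pi_{n+4m}$. For every $\gamma$-greedy sequence for $\tQ$ and every $M\ge(1+\eta)N$:
\begin{itemize}
\item $\kappa(V(A_M,Q))\le C(d,L,\eta,\gamma)$ if $\rho$ is doubling with constant $L$ on a convex body;
\item $\kappa(\tV(A_M))\le C(d,\eta,\gamma)$ if $\rho$ is the Gaussian density.
\end{itemize}
\end{corollary}
\begin{proof}
We have $D/N=\prod_{i=1}^d(1+\frac{4m}{n+i})\le e^{\eta/8}\le1+\eta/4$, so $M\ge(1+\varepsilon)D$ with $\varepsilon=\eta/2$. If $m\ge1$, then $n\le64dm/\eta$, and Theorems \ref{thm:main} and \ref{thm:gauss} apply with $a=\lceil64d/\eta\rceil+4$. If $m=0$, then $\tP=P$ has dimension bounded in terms of $d$ and $\eta$, and Theorem \ref{thm:general}(ii) applies.
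\end{proof}

Since $\kappa\ge1$ for every design, the greedy nodes are within a constant factor of the global minimum of the condition number.

Recent results show that $(1+\eta)N$ cannot in general be replaced by $N+o(N)$, whatever nodes and positive weights are used. For the uniform density on a centrally symmetric convex body, Huang \cite[Corollary 8.3]{Huang} proves that bounded conditioning with $N+o(N)$ nodes forces the polar body to have a Riesz basis of exponentials. Balls in dimension $d\ge2$ have no such basis \cite{OC,Wan}. Neither do cross-polytopes in dimension $d\ge3$, because their facets are not centrally symmetric \cite{CZ}. Proportional oversampling is therefore necessary on the ball for $d\ge2$ and on the cube for $d\ge3$. Our proofs do not use these results.

\section{Algorithmic details}\label{sec:alg}

\subsection{Choosing candidate sets}

\begin{proposition}\label{prop:cand}
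Under the hypotheses of Theorem \ref{thm:main} there are $c_0,\gamma_0,C>0$, depending only on $d,L,a$, with the following property. Any maximal $(c_0/m)$-separated subset $\widetilde A$ of $(\Gamma,\delta)$ has at most $CN$ points, and maximizing each $g_k$ over $\widetilde A$ produces a $\gamma_0$-greedy sequence.
\end{proposition}
\begin{proof}
See Appendix \ref{app:cand}.
\end{proof}

\subsection{Greedy optimization}

The first $D$ nodes are the pivots of a column-pivoted QR factorization of $V(\widetilde A,\tQ)^T$. For $k\ge D$, set $w=G_k^{-1}z_{k+1}$. The Sherman--Morrison formula gives
\[
G_{k+1}^{-1}=G_k^{-1}-\frac{ww^T}{1+g_k(y_{k+1})},\qquad
g_{k+1}(y)=g_k(y)-\frac{(w^Tz(y))^2}{1+g_k(y_{k+1})}.
\]
An extra step thus costs $O(|\widetilde A|D)$ operations, the same order as a pivoting step. Given the matrix $V(\widetilde A,\tQ)$ for the candidates of Proposition \ref{prop:cand}, selecting $O(N)$ nodes costs $O(N^3)$ operations.

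\appendix

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

The probability measure $d\nu=D^{-1}\tK\,d\rho$ satisfies $\int zz^Td\nu=I/D$.

\emph{Part (i).} Since $\tr G_M=M$, the arithmetic-geometric mean inequality gives $\det G_M\le(M/D)^D$ for any $M$ points.

For $k<D$ we have $\int g_k\,d\nu\ge(D-k)/D$, so $g_k(y_{k+1})\ge\gamma(D-k)/D$. This is the averaging argument of Dvoretzky and Rogers \cite{DR}. It gives
\[
\det G_D=\prod_{k=0}^{D-1}g_k(y_{k+1})\ge\gamma^D\frac{D!}{D^D}\ge\Big(\frac\gamma e\Big)^D .
\]
For $k\ge D$ put $x_k=(\det G_k)^{1/D}\le k/D$. Then
\begin{equation}\label{eq:gain}
g_k(y_{k+1})\ge\gamma\int g_k\,d\nu=\gamma\,\frac{\tr G_k^{-1}}D\ge\frac\gamma{x_k}\ge\frac{\gamma D}k .
\end{equation}
If $x_k\ge\gamma k/(eD)$, it follows that
\[
x_{k+1}^D\ge x_k^D+\gamma x_k^{D-1}\ge\Big(\frac{\gamma k}{eD}\Big)^D\Big(1+\frac{eD}k\Big)\ge\Big(\frac{\gamma(k+1)}{eD}\Big)^D,
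\]
because $(1+1/k)^D\le e^{D/k}\le1+eD/k$ when $D\le k$. Induction proves (i).

\emph{Part (ii).} Let $k=\max\{D,\lfloor M/2\rfloor\}$. Checking the two cases gives
\[
M\le3k,\qquad M-k\ge\varepsilon D,\qquad M-k\ge\varepsilon M/2 .
\]
Hence $\theta=\varepsilon D/(M-k)$ satisfies $\theta\le\min\{1,2D/M\}$.

Put $t=\sup g_M$. For $k\le i<M$ we have $G_i\preceq G_M$, so $g_i\ge g_M$ and $g_i(y_{i+1})\ge\gamma t$. By (i),
\[
(1+\gamma t)^{M-k}\le\frac{\det G_M}{\det G_k}\le\Big(\frac{eM}{\gamma k}\Big)^D\le\Big(\frac{3e}\gamma\Big)^D .
\]
With $b=(3e/\gamma)^{1/\varepsilon}$ this reads $1+\gamma t\le b^\theta$. By convexity $b^\theta\le1+\theta b$, so $t\le TD/M$.

For $f=c^Tz$ with $c\in\R^D$, the Cauchy--Schwarz inequality gives
\[
f(y)^2\le g_M(y)\,c^TG_Mc\le t\sum_{j\le M}f(y_j)^2 ,
\]
which is \eqref{eq:lev}. Integrating against $\nu$ gives $|c|^2/D\le t\,c^TG_Mc$. The eigenvalues of $G_M$ therefore lie between $M/(TD^2)$ and $\tr G_M=M$, so $\kappa\le D\sqrt T$.

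\emph{Part (iii).} We construct $f_{k+1}$ for $k\ge0$. Write $g_k(y)=z(y)^TS_kz(y)$. Here $S_k$ is the orthogonal projection onto $\{z_1,\dots,z_k\}^\perp$ if $k<D$, and $S_k=G_k^{-1}$ otherwise. Set
\[
f_{k+1}(y)=z_{k+1}^TS_kz(y)\big/g_k(y_{k+1}).
\]
Then $f_{k+1}(y_{k+1})=1$, and Cauchy--Schwarz gives $f_{k+1}(y)^2\le g_k(y)/g_k(y_{k+1})\le1/\gamma$. If $k<D$, then $f_{k+1}$ vanishes at $y_1,\dots,y_k$. If $k\ge D$, then $\sum_{j\le k}f_{k+1}(y_j)^2=1/g_k(y_{k+1})\le k/(\gamma D)$ by \eqref{eq:gain}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix the constants $c,C>0$ depend only on $d,L,a,\gamma$ and, where these occur, on the parameters $u,H$.

\subsection{Local estimates}

Put
\[
\Delta(x,y)=1+m\delta(x,y),\qquad v(x)=\rho(B(x,1/m)),\qquad s=\max\{1,\log_2L\}.
\]
Note that $\Delta(x,y)\le\Delta(x,w)\Delta(w,y)$. We use two results of Dai and Prymak \cite[Theorems 2.1 and 2.2]{DP}. They hold under \eqref{eq:john}, with constants depending only on $d$. First,
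\begin{equation}\label{eq:bern}
|p(x)-p(y)|\le C\ell\,\delta(x,y)\|p\|_\infty\qquad(p\in\Pi_\ell,\ x,y\in\Gamma).
\end{equation}
Second, for each $x\in\Gamma$ there is $q_x\in\Pi_m$ with $q_x(x)=1$ and $0\le q_x(y)\le C\exp(-c\sqrt{m\delta(x,y)})$ on $\Gamma$. In particular, for every $u>0$,
\begin{equation}\label{eq:needle}
|q_x(y)|\le C\Delta(x,y)^{-u}.
\end{equation}

Doubling gives $\rho(B(x,Rh))\le LR^s\rho(B(x,h))$ for $R\ge1$, so all balls have positive measure. It also gives
\begin{equation}\label{eq:doub}
v(y)\le L\Delta(x,y)^sv(x),\qquad \int_\Gamma\Delta(x,y)^{-s-1}d\rho(y)\le Cv(x).
\end{equation}
The first inequality holds because $B(y,1/m)\subset B(x,\Delta(x,y)/m)$. The second follows by summing over the shells $2^i\le\Delta(x,y)<2^{i+1}$.

\begin{lemma}\label{lem:flat}
Let $H\ge1$ and $u>0$. There is $c\in(0,1]$ with the following property. If $p\in\Pi_{am}$ and $|p(y)|\le H|p(x)|\Delta(x,y)^u$ for all $y\in\Gamma$, then $|p|\ge c|p(x)|$ on $B(x,c/m)$.
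\end{lemma}
\begin{proof}
By \eqref{eq:needle}, $\|pq_x\|_\infty\le C|p(x)|$. Since $pq_x\in\Pi_{(a+1)m}$, inequality \eqref{eq:bern} gives $|pq_x|\ge|p(x)|/2$ on $B(x,c/m)$ for small $c$. Finally, $|q_x|\le C$.
\end{proof}

The next proof uses a Peetre-type maximal function, a familiar device for doubling weights; compare \cite{Dai}.

\begin{lemma}\label{lem:mean}
For $u>0$, $p\in\Pi_{am}$ and $x\in\Gamma$,
\[
|p(x)|\le\frac C{v(x)}\int_\Gamma|p(y)|\Delta(x,y)^{-u}d\rho(y).
\]
\end{lemma}
\begin{proof}
Let $w\in\Gamma$ maximize $|p(\cdot)|\Delta(x,\cdot)^{-u-s}$. Then $|p(y)|\le|p(w)|\Delta(w,y)^{u+s}$ for all $y$. By Lemma \ref{lem:flat}, $|p|\ge c|p(w)|$ on $B(w,c/m)$. On this ball $\Delta(x,\cdot)\le2\Delta(x,w)$. By doubling and \eqref{eq:doub}, its measure is at least $c\Delta(x,w)^{-s}v(x)$. The integral is therefore at least
\[
c|p(w)|\Delta(x,w)^{-u-s}v(x)\ge c|p(x)|v(x).\qedhere
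\]
\end{proof}

Lemma \ref{lem:mean} with $u=s+1$, Cauchy--Schwarz and \eqref{eq:doub} give $p(x)^2\le C\|p\|_2^2/v(x)$ for $p\in\tP$. On the other hand, $q_x\in P$ and $\|q_x\|_2^2\le Cv(x)$. Hence
\begin{equation}\label{eq:K}
\frac c{v(x)}\le K(x)\le\tK(x)\le\frac C{v(x)},\qquad \frac{\tK(y)}{\tK(x)}\le C\Delta(x,y)^s .
\end{equation}

Suppose that $f\in\tQ$ and $f(x)^2\ge\gamma\|f\|_\infty^2$. By \eqref{eq:K}, the polynomial $f\tK^{1/2}$ satisfies the hypothesis of Lemma \ref{lem:flat} with $u=s/2$ and $H=C$. Dividing by $\tK^{1/2}$ and using \eqref{eq:K} again, we find $c_0\in(0,1]$ such that
\begin{equation}\label{eq:flat}
f\in\tQ,\quad f(x)^2\ge\gamma\|f\|_\infty^2\quad\Longrightarrow\quad |f|\ge c_0|f(x)|\ \text{ on }B(x,c_0/m).
\end{equation}

\subsection{The nodes do not cluster}

Let $h=c_0/(2m)$. Consider a ball of radius $h$ that contains a node, and let $y_k$ be the last of $y_1,\dots,y_M$ in it. The other nodes in the ball are earlier and lie in $B(y_k,c_0/m)$. By \eqref{eq:flat}, the function $f_k$ of Theorem \ref{thm:general}(iii) has modulus at least $c_0$ at each of them. So every ball of radius $h$ contains at most $1+M/(c_0^2\gamma D)\le CM/D$ nodes.

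From now on let $u=2s+1$. For $y\in B(y_j,h)$ we have $\Delta(x,y)\le2\Delta(x,y_j)$ and $v(y)\le C\rho(B(y_j,h))$. Each point of $\Gamma$ lies in at most $CM/D$ of the balls $B(y_j,h)$. Using both parts of \eqref{eq:doub}, we obtain, for every $x\in\Gamma$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^M\Delta(x,y_j)^{-u}\le C\sum_{j=1}^M\int_{B(y_j,h)}\frac{d\rho(y)}{\Delta(x,y)^{u}v(y)}
\le\frac{CM}{Dv(x)}\int_\Gamma\frac{d\rho(y)}{\Delta(x,y)^{s+1}}\le C\frac MD .
\end{equation}

\subsection{The two inequalities}

Let $\mu$ be the measure that places mass $D/(MK(y_j))$ at $y_j$ for each $j\le M$. The middle term of \eqref{eq:MZ} is $\|p\|_{L^r(\mu)}$. Put $E(x,y)=K(y)\Delta(x,y)^{-u}$. By \eqref{eq:doub}, \eqref{eq:K} and \eqref{eq:sum},
\[
\sup_y\int E(x,y)\,d\rho(x)\le C,\qquad \sup_x\int E(x,y)\,d\mu(y)\le C .
\]
By Schur's test, the kernel $E$ defines operators $L^r(\rho)\to L^r(\mu)$ and $L^r(\mu)\to L^r(\rho)$ of norm at most $C$, for all $1\le r\le\infty$.

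Let $p\in P$. Lemma \ref{lem:mean} and \eqref{eq:K} give $|p(y)|\le C\int E(x,y)|p(x)|\,d\rho(x)$. This proves the upper bound in \eqref{eq:MZ}.

For the lower bound, insert $f(y_j)^2\le\|f\|_\infty|f(y_j)|$ in \eqref{eq:lev} to get
\[
\|f\|_\infty\le T\frac DM\sum_{j=1}^M|f(y_j)|\qquad(f\in\tQ).
\]
Fix $x\in\Gamma$. By \eqref{eq:enrich}, the function $f=pq_x\tK^{-1/2}$ belongs to $\tQ$. Evaluate it at $x$, and use \eqref{eq:K} together with \eqref{eq:needle} for the exponent $u+s/2$. This gives
\[
|p(x)|\le T\frac DM\sum_{j=1}^M|p(y_j)|\,|q_x(y_j)|\bigg(\frac{\tK(x)}{\tK(y_j)}\bigg)^{1/2}\le CT\int E(x,y)|p(y)|\,d\mu(y),
\]
and the lower bound follows.

Finally, if $p$ has coefficient vector $\hat p$ in the basis $\psi_1,\dots,\psi_N$, then $\|p\|_2=|\hat p|$ and $\|p\|_{L^2(\mu)}=\sqrt{D/M}\,|V(A_M,Q)\hat p|$. So the case $r=2$ bounds the condition number. \qed

\subsection{Proof of Proposition \ref{prop:cand}}\label{app:cand}

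Take $c_0$ from \eqref{eq:flat} with $\gamma=1$. Every point of $\Gamma$ is within distance $c_0/m$ of $\widetilde A$, so $\max_{\widetilde A}|f|\ge c_0\|f\|_\infty$ for all $f\in\tQ$. In the notation of Appendix \ref{app:general},
\[
g_k(y)=\max_{|\xi|=1}\big(\xi^TS_k^{1/2}z(y)\big)^2
\]
is a maximum of squares of such functions. Hence $\max_{\widetilde A}g_k\ge c_0^2\sup_\Gamma g_k$, and we may take $\gamma_0=c_0^2$.

The balls $B(y,c_0/(3m))$, $y\in\widetilde A$, are disjoint. By doubling and \eqref{eq:K}, each has mass at least $c$ for the measure $K\,d\rho$. The total mass of this measure is $N$, so $|\widetilde A|\le CN$. \qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Here $c,C>0$ depend only on $d,a,\gamma$. Let $\varphi_i$ be the orthonormal polynomials for $\pi^{-1/2}e^{-t^2}$. They satisfy $t\varphi_i=b_{i+1}\varphi_{i+1}+b_i\varphi_{i-1}$ with $b_i=\sqrt{i/2}$. Put $k_\ell=\sum_{i\le\ell}\varphi_i^2$. We use the classical Christoffel function estimates and Markov--Bernstein inequality for the Hermite weight; see \cite{LL}.
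\begin{enumerate}
\item[(H1)] For all real $t$, $k_\ell(t)e^{-t^2}\le C\sqrt{\ell+1}$. For each $\theta\in(0,1)$ there is $c_\theta>0$ such that $k_\ell(t)e^{-t^2}\ge c_\theta\sqrt{\ell+1}$ when $t^2\le2\theta\ell$.
\item[(H2)] If $F(t)=p(t)e^{-t^2/2}$ with $\deg p\le\ell$, then $\sup|F'|\le C\sqrt{\ell+1}\,\sup|F|$.
\end{enumerate}
Set
\[
\Omega=\{y:|y|^2\le2(n+3m)\},\qquad \lambda=\sqrt{1+1/a},\qquad \tau=\lambda^{-2m}.
\]
Deleting columns does not increase the condition number, so Theorem \ref{thm:general}(ii) gives $\kappa(\tV(A_M))\le D\sqrt T$. Also $D\le(am+1)^d$. It therefore suffices to treat $m\ge m_0(d,a,\varepsilon,\gamma)$. We may thus assume that $\tau D\le1/2$ and that $T\tau D^2$ is as small as we need.

\subsection{The Christoffel function}

Let $K_\ell$ be the function $K$ for the space $\Pi_\ell$. It is rotation invariant, so with $t=|y|$,
\begin{equation}\label{eq:rot}
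K_\ell(y)=\sum_{|\alpha|\le\ell}\varphi_{\alpha_1}(t)^2\prod_{i=2}^d\varphi_{\alpha_i}(0)^2 .
\end{equation}
Put $\ell_1=n+3m+\lceil m/2\rceil$ and $\ell_2=\lfloor m/(2d)\rfloor$. Since $\ell_1+(d-1)\ell_2\le n+4m$,
\[
k_{\ell_1}(t)k_{\ell_2}(0)^{d-1}\le\tK(y)\le k_{n+4m}(t)k_{n+4m}(0)^{d-1}.
\]
Moreover $n+3m\le(1-\frac1{2a})\ell_1$, so (H1) yields
\begin{equation}\label{eq:bulk}
\tK\rho\le Cm^{d/2}\ \text{ on }\R^d,\qquad \tK\rho\ge cm^{d/2}\ \text{ on }\Omega .
\end{equation}

Now let $y\notin\Omega$ and $J=n+2m$, so that $t\ge2\lambda b_J$. If $i<J$ and $0\le\varphi_{i-1}(t)\le\varphi_i(t)$, the recurrence gives
\[
b_{i+1}\varphi_{i+1}(t)\ge(t-b_J)\varphi_i(t)\ge\lambda b_{i+1}\varphi_i(t).
\]
Starting from $\varphi_{-1}=0$ and $\varphi_0=1$, we conclude that
\begin{equation}\label{eq:growth}
\varphi_{i+1}(t)\ge\lambda\varphi_i(t)>0\qquad(0\le i<J).
\end{equation}
Replacing $\alpha_1$ by $\alpha_1+m$ in \eqref{eq:rot} now shows that $K_{n+m}(y)\le\tau K_{J}(y)\le\tau\tK(y)$. Hence every $p\in\Pi_{n+m}$ satisfies
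\begin{equation}\label{eq:tail}
\frac{p(y)^2}{\tK(y)}\le\tau\|p\|_2^2\quad(y\notin\Omega),\qquad
\int_{\R^d\setminus\Omega}p^2d\rho\le\tau D\|p\|_2^2\le\tfrac12\|p\|_2^2 .
\end{equation}

For $p\in P$ define
\[
S(p)=\frac DM\sum_{j=1}^M\frac{p(y_j)^2}{\tK(y_j)}.
\]
It remains to show that $c\|p\|_2^2/T\le S(p)\le C\|p\|_2^2$.

\subsection{The upper bound}

Let $y_k\in\Omega$, take $f_k$ from Theorem \ref{thm:general}(iii), and put $F_k=f_k(\tK\rho)^{1/2}$. This is a polynomial of degree at most $am$ times $\sqrt\rho$. By \eqref{eq:bulk}, $|F_k|\le Cm^{d/4}$ everywhere and $F_k(y_k)\ge cm^{d/4}$. Applying (H2) along coordinate lines gives $|\nabla F_k|\le Cm^{1/2+d/4}$. Thus $F_k\ge cm^{d/4}$, and hence $f_k\ge c$, within some distance $c_1/\sqrt m$ of $y_k$.

Tile $\R^d$ by cubes of side $h=c_1/\sqrt{dm}$. In each cube, apply the preceding bound to the last node that lies in $\Omega$, if there is one. Theorem \ref{thm:general}(iii) shows that the cube contains at most $CM/D$ nodes lying in $\Omega$.

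Let $p\in P$ and $F=p\sqrt\rho$. On an interval of length $h$, any smooth $\phi$ satisfies $\sup\phi^2\le2h^{-1}\int\phi^2+2h\int\phi'^2$. Iterating over the coordinates gives, on each cube $U$,
\[
\sup_UF^2\le Ch^{-d}\sum_{\alpha\in\{0,1\}^d}h^{2|\alpha|}\int_U|\partial^\alpha F|^2dy .
\]
The functions $\chi_i=\varphi_ie^{-t^2/2}$ satisfy $\chi_i'=b_i\chi_{i-1}-b_{i+1}\chi_{i+1}$. Hence $\int_{\R^d}|\partial^\alpha F|^2dy\le Cm^{|\alpha|}\|p\|_2^2$ for these $\alpha$. Summing over the cubes and using \eqref{eq:bulk}, we get
\[
\sum_{y_j\in\Omega}\frac{p(y_j)^2}{\tK(y_j)}\le Cm^{-d/2}\sum_{y_j\in\Omega}F(y_j)^2\le C\frac MD\|p\|_2^2 .
\]
By \eqref{eq:tail}, the other nodes contribute at most $\tau D\|p\|_2^2$ to $S(p)$. So $S(p)\le C\|p\|_2^2$.

\subsection{The lower bound}

On the unit ball, choosing $\xi$ parallel to $x-y$ shows that $\delta(x,y)\ge|x-y|/(2\sqrt2)$. The radius of $\Omega$ is at most $\sqrt{2am}$. Rescaling \eqref{eq:needle} therefore gives, for each $x\in\Omega$, a polynomial $q_x\in\Pi_m$ with
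\[
q_x(x)=1,\qquad |q_x(y)|\le C(1+\sqrt m\,|x-y|)^{-d}\quad(y\in\Omega).
\]
For $p\in P$, the second part of \eqref{eq:tail} gives $\|pq_x\|_2^2\le2\int_\Omega(pq_x)^2d\rho\le C\|p\|_2^2$.

Apply \eqref{eq:lev} to $f=pq_x\tK^{-1/2}$, and estimate the terms with $y_j\notin\Omega$ by the first part of \eqref{eq:tail}. For $x\in\Omega$ we obtain
\[
\frac{p(x)^2}{\tK(x)}\le CT\frac DM\sum_{j=1}^M\frac{p(y_j)^2}{\tK(y_j)}(1+\sqrt m\,|x-y_j|)^{-2d}+CT\tau D\|p\|_2^2 .
\]
Multiply by $\tK(x)\rho(x)$ and integrate over $\Omega$. For the first term on the right, use \eqref{eq:bulk} and $\int_{\R^d}(1+\sqrt m|x|)^{-2d}dx\le Cm^{-d/2}$. For the second, use $\int\tK\,d\rho=D$. The result is
\[
\tfrac12\|p\|_2^2\le\int_\Omega p^2d\rho\le CT\,S(p)+CT\tau D^2\|p\|_2^2 .
\]
For $m\ge m_0$ the last term is at most $\frac14\|p\|_2^2$, which completes the proof. \qed

\begin{remark}\label{rem:weights}
The weights $1/K$ cannot be used in Theorem \ref{thm:gauss}. Let $d=1$ and $\gamma<1$. The vectors $z$ at the $D$ zeros of $\varphi_D$ are orthonormal, so these zeros begin a $\gamma$-greedy sequence. Fix $a$ and let $n\to\infty$. By the semicircle law for Hermite zeros, at least $cD$ of them lie outside $\Omega$. At each of these, \eqref{eq:growth} gives $\varphi_n^2/K\ge1-\lambda^{-2}$. The column of $V(A_M,Q)$ corresponding to $\varphi_n$ thus has squared norm at least $cD$. The rows are unit vectors, so the smallest squared singular value is at most $M/N$. Hence $\kappa(V(A_M,Q))\ge c\sqrt N$ for $D\le M\le2D$.
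\end{remark}

\end{document}
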